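# An approximation scheme for planar sensor selection with exact Cramér–Rao constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sensor selection; Fisher information matrix; Target localization; Approximation scheme; Multipole expansion

## Abstract

We study how to choose the fewest sensors from candidate sites in the plane so that the Fisher information matrix (FIM) meets a requirement at every possible target position. The information of a sensor is assumed to follow a fixed power law in the distance, as in standard range, bearing and signal-strength models. Noise levels may differ arbitrarily between sensors.

For every fixed $\delta>0$, we give a deterministic algorithm that selects at most $1+\delta$ times the minimum number of sensors and violates no constraint. Its running time is polynomial in the number of target positions and in the spread, which is the size of the scene divided by the smallest distance between two sites. It is therefore a polynomial-time approximation scheme for sites on a grid of polynomial size.

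The guarantee holds for every criterion that is monotone in the FIM. For the A-, D- and E-optimality criteria with an even exponent and rational data, the targets may also fill a polygon, so no discretization is needed. Finding the exact optimum is shown to be NP-hard at polynomial spread.

## 1. Introduction

A localization network must be accurate wherever the target appears, and every sensor adds to its cost. The designer therefore looks for the smallest set of sites whose Cramér–Rao lower bound is acceptable throughout a surveillance area. Convex and greedy methods do well on this task in simulations [1–3], but they are not known to be near-optimal. This paper shows that the optimum can be approached arbitrarily closely in polynomial time, for planar power-law models on grids of polynomial size.

### 1.1. Related prior works

Let $\mathcal M$ be the candidate set, $\mathcal U$ the set of target positions, and $\mathbf F(\mathcal S,\theta)$ the FIM of a selection $\mathcal S$. For a performance metric $f$, the problem of [1,2] is

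$$\mathbf P_0:\quad \min_{\mathcal S\subseteq\mathcal M}|\mathcal S|\quad\text{s.t.}\quad f(\mathbf F(\mathcal S,\theta))\ge\gamma_\theta\quad\forall\theta\in\mathcal U. \tag{1}$$

Usually $\mathcal U$ is replaced by $D$ grid points.

Chepuri and Leus [2] relax (1) to a convex program and round its solution. The closest work is that of Cui, Liu, Leus and Wang [1]. They run a greedy algorithm on an average of truncated log-determinants, a device related to [4], and refine Wolsey's analysis [5]. One of their bounds on the number $K$ of selected sensors is

$$K\le\big(1+\ln(\beta_{N^*+1}/\beta_K)\big)K_{\rm opt}+N^*.$$

Here $\beta_i$ is the $i$th greedy increment, and $N^*$ is the first step at which all FIMs are nonsingular. The factor depends on the instance and is known only after the run.

With unrestricted FIMs, (1) contains set cover. No ratio $c\ln D$ with $c<1$ is then achievable in polynomial time unless P = NP [6]. A substantially better guarantee must use the geometry of localization.

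Earlier geometric guarantees address other constraints. In [7–9], a target is served by one well-placed pair of sensors, and the results have logarithmic ratios or relax the requirement. Approximation schemes exist when a single nearby sensor suffices [10,11]. Additive scalar signals appear in cooperative covering [12] and in jammer placement, where guarantees are known for relaxed thresholds [13]. We know of no published approximation scheme for (1).

Two difficulties set (1) apart. First, distant sensors cannot be ignored. In the terrestrial model of [1], information decays as the inverse square of the distance, and its sum over a planar lattice diverges. Second, a small error in the FIM cannot simply be repaired with a few more sensors. Each site can be used once, and the unused sites may carry almost no information in the direction that is needed.

### 1.2. Contributions

1. For planar power-law models, we obtain a $(1+\delta)$-approximation that satisfies all constraints exactly. It takes time $D\,\Phi^{O(\delta^{-4})}$, where $\Phi$ is the spread (Theorem 1). The criterion need only be monotone. The ratio does not depend on the thresholds, the conditioning or any auxiliary term $\varepsilon\mathbf I$.
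2. For the three classical criteria, even exponents and rational data, the same guarantee holds on a whole polygon (Corollary 1).
3. The exact problem is NP-hard for the range model of [1] with target-dependent thresholds, even at polynomial spread (Theorem 2). Hence the running time cannot also be polynomial in $1/\delta$ unless P = NP.

The main tool is a short description of an information field that lies between the field of a given set and the field of a slightly larger set (Lemma 1).

Several ingredients are borrowed. The expansions and interaction lists come from the fast multipole method [14]. Shifted quadtrees with logarithmically many boundary variables are due to Arora [15], and paying twice near a cut goes back to [10]. Treating irreplaceable sensors exactly follows the idea of knapsack-cover inequalities [16]. We also use maximum-volume bases [17], peeling [18] and $\epsilon$-nets [19,20].

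Section 2 states the problem, Section 3 gives the algorithm, and Section 4 proves its guarantee. Section 5 treats continuous regions and hardness, and Section 6 concludes.

*Notations:* The plane is identified with $\mathbb C$. For points, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. The Loewner order is denoted by $\preceq$. A *field* is a function of $\theta$ whose values are symmetric matrices. Fields are compared pointwise.

## 2. Problem analysis and statement

### 2.1. Measurement model

We identify a sensor with its site $a\in\mathcal M$ and write $M=|\mathcal M|$. No site belongs to $\mathcal U$. Each sensor has a nonzero vector $\mathbf v_a\in\mathbb R^r$, and a selection produces the field

$$\mathbf H(\mathcal S)(\theta)=\sum_{a\in\mathcal S}|\theta-a|^{-\kappa}\,\mathbf v_a\mathbf v_a^T. \tag{2}$$

The dimension $r$ and the exponent $\kappa\ge0$ are fixed. Constants in $O(\cdot)$ depend only on them.

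For localization, take $\mathbf v_a=\sigma_a^{-1}[a_1,a_2,1]^T$ and the $2\times3$ matrix $\boldsymbol\Pi_\theta=[-\mathbf I,\ \theta]$. Then

$$\mathbf F(\mathcal S,\theta)=\boldsymbol\Pi_\theta\mathbf H(\mathcal S)(\theta)\boldsymbol\Pi_\theta^T=\sum_{a\in\mathcal S}\frac{(\theta-a)(\theta-a)^T}{\sigma_a^2|\theta-a|^{\kappa}}. \tag{3}$$

The case $\kappa=4$ is the terrestrial range model of [1, Section 5.1]. It also describes signal strength under log-normal shadowing and, after a rotation by $90^\circ$, bearing measurements. The case $\kappa=2$ is ranging with distance-independent noise.

### 2.2. Performance metric

Each target $\theta$ has a set $\mathcal K_\theta$ of acceptable positive semidefinite matrices. We assume only *monotonicity*: if $\mathbf H\in\mathcal K_\theta$ and $\mathbf H\preceq\mathbf H'$, then $\mathbf H'\in\mathcal K_\theta$. Through (3), this includes each of the constraints

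$$\det(\mathbf F+\varepsilon\mathbf I)\ge\tau_\theta,\qquad \operatorname{tr}\big((\mathbf F+\varepsilon\mathbf I)^{-1}\big)\le\tau_\theta,\qquad\lambda_{\min}(\mathbf F)\ge\tau_\theta, \tag{4}$$

for any $\varepsilon\ge0$. A singular matrix fails the second constraint.

### 2.3. Problem statement

We solve

$$\mathbf P_1:\quad\min_{\mathcal S\subseteq\mathcal M}|\mathcal S|\quad\text{s.t.}\quad\mathbf H(\mathcal S)(\theta)\in\mathcal K_\theta\quad\forall\theta\in\mathcal U. \tag{5}$$

By monotonicity, it is feasible exactly when $\mathcal M$ is feasible, which we assume.

Choose coordinates so that distinct sites satisfy $\|a-a'\|_\infty\ge1$ and $\mathcal M\cup\mathcal U\subseteq[0,\Phi)^2$, with $\Phi\ge2$. We call $\Phi$ the *spread*. Note that $M=O(\Phi^2)$.

Until Section 5, $\mathcal U$ has $D$ points. Running times count real arithmetic operations, evaluations of powers and membership tests for $\mathcal K_\theta$.

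## 3. Sensor selection with multipole certificates

The algorithm searches for a selection together with a certificate of its feasibility. Let $\delta\in(0,1]$ and $\zeta=\delta/C$, where $C$ is a sufficiently large constant. Set

$$h=\lceil\log_2\Phi\rceil+1,\qquad J=\lceil\log_2(h/\zeta)\rceil,\qquad k=\lceil1/\zeta\rceil. \tag{6}$$

Let $j_0$ be the least positive integer with $\sum_{j\ge j_0}(j+1)2^{-j}\le\zeta$. Then $h2^{-J}\le\zeta$ and $2^{j_0}=O(\zeta^{-1}\log\zeta^{-1})$.

### 3.1. Cells and brackets

Fix a shift $\omega\in\{0,\dots,2^{h-1}-1\}^2$. A *cell of level $i$* is a half-open square of side $2^i$ with corners in $-\omega+2^i\mathbb Z^2$. The lines of this grid are the *level-$i$ lines*. Distances involving cells are measured in the maximum norm.

The *root* $-\omega+[0,2^h)^2$ contains the scene. Its cells of levels $0,\dots,h$ form a quadtree. Cells outside the root are ignored unless stated otherwise. A *unit cell* has level 0 and contains at most one site.

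The *block* $B(c)$ of a non-unit cell $c$ is the $3\times3$ array of cells of its level centered at $c$. For a unit cell, set $B(c)=\emptyset$.

Let $R^\uparrow$ denote the parent of $R$. The *ring* of $R$ is $B(R^\uparrow)\setminus B(R)$. It is tiled by a list $\mathcal L(R)$ of at most 36 cells of the same level as $R$. Each cell belongs to at most 36 lists. If $c\in\mathcal L(R)$, then $R\cap B(c)=\emptyset$. The rings along a descending path are disjoint.

**Lemma 1 (Brackets).** *Let $c$ be a non-unit cell with center $z$ and side $L$, and let $1\le s\le t\le2M$ be integers. There are families of fields with*

$$|\mathcal B_{\rm out}(c,t,s)|\le2^{O(\log^3(2t/s))},\qquad|\mathcal B_{\rm in}(c,t,s)|\le (2M)^{O(1)}2^{O(\log^3(2t/s))},$$

*computable in time polynomial in $M$ and these bounds, with the following properties.*

1. *For every $\mathcal T\subseteq\mathcal M\cap c$ with $|\mathcal T|\le t$, there are $\boldsymbol\Lambda\in\mathcal B_{\rm out}(c,t,s)$ and $\mathcal T^+\subseteq\mathcal M\cap c$ such that (7) holds outside $B(c)$.*
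2. *For every $\mathcal T\subseteq\mathcal M\setminus B(c)$ with $\sum_{a\in\mathcal T}(L/|a-z|)^3\le t$, there are $\boldsymbol\Lambda\in\mathcal B_{\rm in}(c,t,s)$ and $\mathcal T^+\subseteq\mathcal M\setminus B(c)$ such that (7) holds on $c$.*

$$\mathcal T\subseteq\mathcal T^+,\qquad|\mathcal T^+\setminus\mathcal T|\le(r+1)s,\qquad\mathbf H(\mathcal T)\preceq\boldsymbol\Lambda\preceq\mathbf H(\mathcal T^+). \tag{7}$$

**Proof.** See Appendix A. □

We call these fields *brackets* and set them to zero outside the stated domains. The number of outgoing brackets depends only on $t/s$, however many sites the cell contains.

An *atom* is either the field of one sensor or a bracket with $t/s\le4^J$. An atom can be named with $O(h+J^3)$ bits. A *label* is a formal sum of at most $144k^3$ atoms.

### 3.2. Sheets and certificates

Interactions across a long grid line would make a dynamic program too large. We remove them by giving some cells a private copy of their surroundings.

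The *heads* are the root and all cells of a level $i$, with $1\le i\le h-1-J$, that have a side on a level-$(i+J)$ line. Each head $R_0$ owns a *sheet*. This is a copy of all cells in $B(R_0)$ whose level is at most that of $R_0$. A non-root cell $R$ of the quadtree *reads from* the sheet of the nearest head strictly above it. That sheet contains $\mathcal L(R)$.

**Definition 1.** A *certificate* selects a set of sites in each sheet. It assigns labels $\mathrm{Out}(c)$ and $\mathrm{Pub}(c)$ to each cell of each sheet, and a label $\mathrm{In}(R)$ to each cell of the quadtree. The following conditions must hold.

- **(C1)** If $c$ is a unit cell, both $\mathrm{Out}(c)$ and $\mathrm{Pub}(c)$ equal the field of the site that the sheet selects in $c$, or zero if there is none. Otherwise $\mathrm{Out}(c)\preceq\sum_{c'}\mathrm{Out}(c')$ on $\mathcal U\setminus B(c)$, where $c'$ ranges over the children of $c$.
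- **(C2)** If $c$ is not a unit cell, either $\mathrm{Pub}(c)\preceq\mathrm{Out}(c)$ on $\mathcal U\setminus B(c)$, or $\mathrm{Pub}(c)=\mathrm{Pub}(c')$ for a child $c'$.
- **(C3)** $\mathrm{In}(\text{root})=0$. Every other $R$ satisfies
$$\mathrm{In}(R)\preceq\mathrm{In}(R^\uparrow)+\sum_{c\in\mathcal L(R)}\mathrm{Pub}(c)\quad\text{on }\mathcal U\cap R, \tag{8}$$
with the labels $\mathrm{Pub}(c)$ taken from the sheet that $R$ reads from.
- **(C4)** $\mathrm{In}(R)(\theta)\in\mathcal K_\theta$ for every unit cell $R$ and every $\theta\in\mathcal U\cap R$.

The *cost* of a certificate is the sum of the sizes of its selections.

The label $\mathrm{Out}(c)$ is an accurate summary passed to the parent. The label $\mathrm{Pub}(c)$ is a possibly coarser one shown to other cells.

**Proposition 1.** *The union $\mathcal S$ of the selections in a certificate is feasible for $\mathbf P_1$.*

**Proof.** By upward induction using (C1) and (C2), both $\mathrm{Out}(c)$ and $\mathrm{Pub}(c)$ are at most $\mathbf H(\mathcal S\cap c)$ on $\mathcal U\setminus B(c)$. By downward induction using (C3), $\mathrm{In}(R)\preceq\mathbf H(\mathcal S\setminus B(R))$ on $\mathcal U\cap R$. Unit cells have empty blocks, so (C4) and monotonicity give the claim. □

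### 3.3. Dynamic program

**The tree.** Arrange the cells of all sheets in one tree. Each sheet receives an *apex*, whose children are its at most nine largest cells. For a non-root head $R$, the apex becomes an extra child of the copy of $R$ in the sheet that $R$ reads from. Attach (C1) and (C2) to $c$. Attach (C3) and (C4) to the copy of $R$ in the sheet that it reads from.

The *state* of a node consists of the labels that its subtree shares with the remaining constraints. For the apex of $R_0$, this is just $\mathrm{In}(R_0)$. For a sheet cell $Q$, it consists of:

- the labels $\mathrm{Out}(Q)$ and $\mathrm{Pub}(Q)$;
- the label $\mathrm{In}(Q^\uparrow)$ if $Q$ reads from this sheet, or $\mathrm{In}(Q)$ if $Q$ is its head;
- each label $\mathrm{Pub}(c)$ for which some $R$ reads from this sheet, $c\in\mathcal L(R)$, and exactly one of $R$ and $c$ is contained in $Q$.

The root has no labels of the third kind. Let $Q$ have level $l\le h-1$. For $0\le j\le\min(J,l)$, its *band at depth $j$* consists of the level-$(l-j)$ cells of the plane within distance $2\cdot2^{l-j}$ of the boundary $\partial Q$. This is a connected set of $O(2^j)$ cells. The *band* of $Q$ is the union over these depths.

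**Lemma 2.** *Every cell $c$ that contributes a label of the third kind lies in the band of $Q$.*

**Proof.** Let $R$ and $c$ have level $i\le l$. Their distance is at most $2\cdot2^i$, so $c$ is within that distance of $\partial Q$. It remains to show that $l\le i+J$.

Suppose that $l\ge i+1+J$. A level-$l$ line separates $R$ from $c$. It crosses the interior of $B(R^\uparrow)$ and therefore contains a side of $R^\uparrow$. Hence $R^\uparrow$ is a head, and $R$ reads from its sheet. That sheet has no cell of level $l$, a contradiction. □

**Admissible states.** Consider a level-$i$ cell $c$ in a sheet whose head has level $i_0$. Its *exposure* $e(c)$ is the largest $j\in\{0,\dots,J\}$ such that $i+j\le\min(i_0,h-1)$ and $c$ is within distance $2\cdot2^i$ of a level-$(i+j)$ line. The root has exposure 0. A sheet cell in the band of $Q$ at depth $j$ has $e(c)\ge j$.

A *code* for $Q$ lists the labels of the first two kinds in full. It assigns a power of two $t_c\in[1,2M]$ to each band cell, where adjacent cells of equal depth differ by a factor of at most 8. Put

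$$s_c=\max\big(1,\,4^{e(c)-J}t_c\big). \tag{9}$$

The code then specifies $\mathrm{Pub}(c)$, for each band cell in the sheet, in one of four ways:

- **(a)** as zero or, for a unit cell, as the field of its site;
- **(b)** as a member of $\mathcal B_{\rm out}(c,t_c,s_c)$;
- **(c)** as a copy of the label of a child that lies in the band;
- **(d)** as a sum of at most $4k^2$ atoms. This option is allowed at depths below $j_0$ and for at most 15 other cells.

A state is *admissible* if it can be read from a code. All states of the root and of the apexes are admissible.

By Lemma 1, option (b) takes $O((J-j+1)^3)$ bits at depth $j$. The numbers $t_c$ take $O(\log h)$ bits for one cell of each depth and $O(1)$ bits for each other cell. Since $\sum_{j\le J}2^j(J-j+1)^3=O(2^J)$, the length of a code is

$$O\big(2^J+J\log h+(k^3+2^{j_0}k^2)(h+J^3)\big)=O(\delta^{-4}h). \tag{10}$$

Each node thus has $\Phi^{O(\delta^{-4})}$ admissible states.

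**Algorithm 1:** Certificate search.

```
Input: sites, vectors v_a, targets with acceptable sets, accuracy δ
for each shift ω do
    build the sheets, the tree and the atoms
    for each node, from the leaves upward, and each admissible state do
        enumerate admissible states of its children and, if (C3)
            is attached to the node, its own label In
        keep the combinations that agree on all shared labels
            and satisfy the constraints attached to the node
        store the least total cost of the children,
            plus 1 if the node is a unit cell whose site is selected
Output: the union of the selections in the cheapest certificate found
```

A subtree interacts with the other constraints only through its state. The algorithm therefore finds a cheapest certificate among those whose states are all admissible.

There are $\Phi^{O(1)}$ shifts and nodes, and every node has at most nine children. Each constraint is tested at no more than $D$ targets. The running time is $D\,\Phi^{O(\delta^{-4})}$.

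## 4. Theoretical performance analysis

### 4.1. Optimality guarantee

**Theorem 1.** *Fix $r$ and $\kappa$. Consider a feasible instance of $\mathbf P_1$ with spread $\Phi$, $D$ targets and monotone acceptable sets. For every $\delta\in(0,1]$, Algorithm 1 runs in time $D\,\Phi^{O(\delta^{-4})}$ and returns a feasible selection with*

$$|\mathcal S|\le(1+\delta)K_{\rm opt}.$$

Feasibility and the running time were established in Section 3. Let $\mathcal S^*$ be an optimal selection and $n=|\mathcal S^*|$. For each shift we construct a certificate from $\mathcal S^*$ (Section 4.2) and show that its states are admissible (Section 4.3). We then show that its average cost over the shifts is at most $(1+\delta)n$ (Section 4.4).

Each bracket may require new sensors, so we cannot afford one in every cell. The following lemma limits the number needed. Call a level-$i$ cell *$j$-crowded* if it contains some $a\in\mathcal S^*$ for which there is $a'\in\mathcal S^*$ with

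$$2^{i-1}\le\|a-a'\|_\infty\le2^{i+j+3}.$$

**Lemma 3.** *For every shift and every $j\ge0$, the number of $j$-crowded cells over all levels is $O((j+1)n)$.*

**Proof.** See Appendix B. □

### 4.2. Construction of a certificate

**Stage i): Incoming brackets.** Process the non-root cells of the quadtree upward. For a unit cell, let $\mathcal Y(R)=\mathcal S^*$. Otherwise let

$$\mathcal Y(R)=\Big(\bigcup_{R'\text{ child of }R}\mathcal Y^+(R')\Big)\setminus B(R).$$

Call $R$ *busy* if $\mathcal Y(R)$ meets its ring. *Mark* $R$ if some descending path that starts at $R$, and whose other cells are unmarked, contains $k$ busy cells. A marked cell is itself busy and is not a unit cell.

If $R$ is unmarked, set $\mathcal Y^+(R)=\mathcal Y(R)$. If $R$ is marked, with center $z$ and side $L$, apply part 2 of Lemma 1 to $\mathcal Y(R)$ with

$$t=\Big\lceil\sum_{a\in\mathcal Y(R)}(L/|a-z|)^3\Big\rceil,\qquad s=\lceil t2^{-J}\rceil. \tag{11}$$

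This gives $\mathcal Y^+(R)$ and a bracket $\boldsymbol\Lambda_R$. Finally, set $\mathcal Y(\text{root})=\emptyset$.

**Stage ii): Coarse brackets.** Work in one sheet. For a cell $c$ of the sheet, let $\mathcal T(c)$ be the union of $\mathcal S^*\cap c$ and all sets $\mathcal Y^+(R)\cap c$ such that $R$ reads from this sheet and $c\in\mathcal L(R)$. For every other cell of the plane, put $\mathcal T(c)=\mathcal S^*\cap c$. Define

$$\mu(c)=\sum_{c'}|\mathcal T(c')|\,(1+d(c,c'))^{-3}. \tag{12}$$

The sum runs over all cells of the same level as $c$, and $d(c,c')$ is the maximum-norm distance between their grid indices.

Let $t_c$ be the least power of two that is at least $\max(1,\mu(c))$. Then $|\mathcal T(c)|\le t_c\le2M$, and adjacent cells differ by a factor of at most 8.

Call a non-unit sheet cell *coarse* if

- $\mathcal T(c)\ne\mathcal S^*\cap c$, or
- $e(c)\ge j_0$ and $c$ is $e(c)$-crowded.

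For a coarse cell, apply part 1 of Lemma 1 to $\mathcal T(c)$ with $t_c$ and $s_c$ from (9). This gives $\mathcal T^+(c)$ and a bracket, which we take as $\mathrm{Pub}(c)$. For other sheet cells, set $\mathcal T^+(c)=\mathcal T(c)$. Let $\mathcal W$ be the union of the sets $\mathcal T^+(c)$ over the sheet.

**Stage iii): Outgoing brackets.** Process the sheet downward. For its largest cells, set $\mathcal E(c)=\mathcal W\cap c$, and call $c$ *packed* if $|\mathcal E(c)|\ge k$. For the other cells, set $\mathcal E(c)=\mathcal E^+(c^\uparrow)\cap c$.

If $c$ is not packed, set $\mathcal E^+(c)=\mathcal E(c)$. If $c$ is packed, apply part 1 of Lemma 1 to $\mathcal E(c)$ with $t=|\mathcal E(c)|$ and $s=\lceil t2^{-J}\rceil$. This gives $\mathcal E^+(c)$ and a bracket, which we take as $\mathrm{Out}(c)$.

For a packed cell $c$, next find the highest level at which $\mathcal E^+(c)$ meets at least $k$ cells. It meets fewer than $4k$ cells of that level, which we call the *pieces* of $c$. The pieces that contain at least $k$ points of $\mathcal E^+(c)$ are declared packed.

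The selection $\mathcal W'$ of the sheet is the union of the sets $\mathcal E^+(c)$ over its unit cells. It contains every set $\mathcal E^+(c)$ of the sheet.

**Stage iv): Remaining labels.** Label unit cells as in (C1). For a non-unit cell that is not packed, let $\mathrm{Out}(c)$ be the sum of the $\mathrm{Out}$ labels of its children. Upward induction and (7) give (C1) and

$$\mathrm{Out}(c)\succeq\mathbf H(\mathcal E(c))\succeq\mathbf H(\mathcal T^+(c))\quad\text{on }\mathcal U\setminus B(c). \tag{13}$$

Each piece contributes either one bracket or fewer than $k$ single-sensor atoms. Hence every $\mathrm{Out}(c)$ has at most $4k^2$ atoms.

Now let $c$ be a non-unit cell that is not coarse, so that $\mathcal T(c)=\mathcal S^*\cap c$.

- If this set is empty, put $\mathrm{Pub}(c)=0$.
- If it meets exactly one child $c'$, put $\mathrm{Pub}(c)=\mathrm{Pub}(c')$.
- Otherwise put $\mathrm{Pub}(c)=\mathrm{Out}(c)$.

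By (7), (13) and upward induction, (C2) holds, every $\mathrm{Pub}(c)$ has at most $4k^2$ atoms, and

$$\mathrm{Pub}(c)\succeq\mathbf H(\mathcal T(c))\succeq0\quad\text{on }\mathcal U\setminus B(c). \tag{14}$$

Finally, define the incoming labels downward, starting from $\mathrm{In}(\text{root})=0$.

- If $R$ is marked, let $\mathrm{In}(R)=\boldsymbol\Lambda_R$.
- If $R$ is unmarked and busy, let $\mathrm{In}(R)$ be the right side of (8).
- Otherwise let $\mathrm{In}(R)=\mathrm{In}(R^\uparrow)$.

We claim that (8) holds and that

$$\mathrm{In}(R)\succeq\mathbf H(\mathcal Y(R))\quad\text{on }\mathcal U\cap R. \tag{15}$$

Every point of $\mathcal Y^+(R)$ lies in $\mathcal Y(R^\uparrow)$ or in $\mathcal T(c)$ for some $c\in\mathcal L(R)$. By induction and (14), the right side of (8) therefore dominates $\mathbf H(\mathcal Y^+(R))$. Together with (7), this settles the first two cases. In the third case, $\mathcal Y(R)\subseteq\mathcal Y(R^\uparrow)$ gives (15), and (14) gives (8).

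For unit cells, (15) reads $\mathrm{In}(R)\succeq\mathbf H(\mathcal S^*)$, which proves (C4). A path of unmarked cells contains fewer than $k$ busy cells. Thus $\mathrm{In}(R)$ has at most $1+36(k-1)\cdot4k^2\le144k^3$ atoms, and we have a certificate.

### 4.3. Admissibility

**Proposition 2.** *All states of this certificate are admissible.*

**Proof.** Fix a sheet cell $Q$ of level $l\le h-1$, and use the numbers $t_c$ of Stage ii). Encode unit cells and cells with $\mathcal T(c)=\emptyset$ by (a), and coarse cells by (b). Use (c) for a remaining cell if $\mathcal S^*$ meets exactly one of its children and that child lies in the band. Use (d) for the rest.

Let $\mathcal C$ be the set of cells of depth at least $j_0$ that use (d). We must show that $|\mathcal C|\le15$.

Take a deepest cell $c\in\mathcal C$, of depth $j$ and level $i=l-j$, and a point $a\in\mathcal S^*\cap c$. We have $e(c)\ge j\ge j_0$, and $c$ is not coarse. Hence $c$ is not $j$-crowded.

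The band has diameter at most $7\cdot2^l<2^{i+j+3}$. So every point of $\mathcal S^*$ in the band is at distance less than $2^{i-1}$ from $a$. These points occupy at most four level-$i$ cells. All cells of $\mathcal C$ have level at least $i$, so their intersections with $\mathcal S^*$ take at most 15 nonempty values.

Suppose that two cells of $\mathcal C$ have the same intersection with $\mathcal S^*$. They are then nested, say $c_1\subsetneq c_2$. Exactly one child of $c_2$ meets $\mathcal S^*$. This child contains $c_1$ and therefore lies in the band. Thus $c_2$ would have used (c), a contradiction. □

### 4.4. Cost

**Proposition 3.** *For a uniformly random shift, the certificate has expected cost at most $(1+O(\zeta))n$.*

**Proof.** We bound the contributions in turn.

*1) Sensors added in Stage i).* Let $A=\sum_R|\mathcal Y^+(R)\setminus\mathcal Y(R)|$, and let $m$ be the number of marked cells. For each marked cell, fix a path that caused its marking. These paths are disjoint.

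A busy cell has a point of $\mathcal S^*$ in its ring, or else a sensor that was added at one of its descendants. Rings along a path are disjoint, so each addition makes at most one cell busy.

Consider a cell $R$ of level $i$ whose ring contains $a'\in\mathcal S^*$. Suppose that two lower cells on the same path also have rings that meet $\mathcal S^*$. The lower of the two supplies a point $a\in\mathcal S^*$ within distance $2^{i-1}$ of $R$. The point $a'$ is at distance at least $2^i$ from $R$. Thus

$$2^{i-1}\le\|a-a'\|_\infty\le6\cdot2^i,$$

and $\mathcal L(R)$ contains a 0-crowded cell. By Lemma 3 there are $O(n)$ such cells $R$. It follows that

$$(k-2)m\le O(n)+A. \tag{16}$$

In the sums (11), each point of $\mathcal S^*$ contributes $O(1)$ in total per level, because inverse cubes are summable over a planar lattice. Each addition contributes at most 1 at each of at most $h$ ancestors. Therefore

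$$A=O\big(m+h2^{-J}(n+A)\big)=O\big(\zeta(n+A)\big).$$

For a large constant $C$, this gives $A=O(\zeta n)$ for every shift.

Each addition enters only one set $\mathcal T(c)$ of one sheet. Hence, summing over all sheets,

$$\sum_c|\mathcal T(c)\setminus\mathcal S^*|\le A. \tag{17}$$

*2) Private copies.* Given $\omega\bmod2^i$, the level-$i$ grid is fixed, and each of its cells is a non-root head with probability at most $4\cdot2^{-J}$. A point lies in at most nine blocks of each level. Consequently,

$$\mathbb E\sum_{\text{non-root heads }R}|\mathcal S^*\cap B(R)|\le36h2^{-J}n=O(\zeta n). \tag{18}$$

*3) Sensors added in Stage ii).* The root is never coarse. Fix $i\le h-1$, condition on $\omega\bmod2^i$, and fix a level-$i$ cell $c$. Let $m_j(c)$ be the number of sheets that contain $c$ with exposure $j$.

Exposure $j$ requires $i+j\le h-1$ and a level-$(i+j)$ line within distance $2\cdot2^i$ of $c$. This event has probability at most $12\cdot2^{-j}$ and is determined by $\omega\bmod2^{i+j}$.

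The head of such a sheet has some level $i_0\ge i+j$. Given $\omega\bmod2^{i_0}$, each of the nine level-$i_0$ cells whose block contains $c$ is a non-root head with probability at most $4\cdot2^{-J}$. Counting the root sheet as well, we get

$$\mathbb E\big[m_j(c)\mid\omega\bmod2^i\big]\le12\cdot2^{-j}(1+36h2^{-J})=O(2^{-j}). \tag{19}$$

Crowdedness at level $i$ is determined by $\omega\bmod2^i$. By (17), (19) and Lemma 3, the expected number of coarse cells over all sheets is

$$O(\zeta n)+O\Big(n\sum_{j\ge j_0}(j+1)2^{-j}\Big)=O(\zeta n).$$

A coarse cell has $s_c\le1+2\cdot4^{e(c)-J}\mu(c)$. Let $\mu^*(c)$ be the part of (12) that is due to $\mathcal S^*$. By (17), the remaining parts sum to $O(A)$ over all sheets.

The values $\mu^*(c)$ at level $i$ do not depend on the sheet. They are determined by $\omega\bmod2^i$, and their sum is $O(n)$. By (19), the expected sum of $4^{e(c)-J}\mu^*(c)$ over all coarse cells is

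$$O\Big(hn\sum_{j\le J}2^{-j}4^{j-J}\Big)=O(hn2^{-J})=O(\zeta n).$$

Stage ii) thus adds $O(\zeta n)$ sensors in expectation. With (17) and (18), this yields

$$\mathbb E\sum_{\text{sheets}}|\mathcal W|\le(1+O(\zeta))n. \tag{20}$$

*4) Sensors added in Stage iii).* In one sheet, the packed cells and their pieces form a forest. Every inner node has at least $k$ children. The leaves are disjoint cells that meet $\mathcal W'$. Hence there are at most $|\mathcal W'|/(k-1)$ packed cells, and their values of $t$ sum to at most $h|\mathcal W'|$. Therefore

$$|\mathcal W'|-|\mathcal W|\le(r+1)\Big(\frac1{k-1}+h2^{-J}\Big)|\mathcal W'|=O(\zeta|\mathcal W'|).$$

So $|\mathcal W'|\le(1+O(\zeta))|\mathcal W|$, and (20) completes the proof. □

**Proof of Theorem 1.** Choose $C$ so that the bound in Proposition 3 is at most $(1+\delta)n$. Some shift then has a certificate of at most this cost, and its states are admissible by Proposition 2. Algorithm 1 finds a certificate that costs no more. By Proposition 1, the union of its selections is feasible. □

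**Remark 1 (Role of the plane).** There are $h$ levels, so we can afford to duplicate only a fraction of about $\delta/h$ of the sensors at each level. The boundary of a square must then be resolved into about $h/\delta$ cells. Lemma 1 describes these cells with a constant number of bits on average, which keeps the number of states polynomial.

## 5. Applications: Sensor selection for localization

### 5.1. Gridded and continuous surveillance areas

By (3) and (4), Theorem 1 applies to the terrestrial placement problem of [1], for any thresholds and any auxiliary term. The grid of targets can also be removed.

**Corollary 1.** *Consider model (3) with a fixed even integer $\kappa$, rational sites and rational $\sigma_a$. Let $\mathcal U$ be a polygon with rational vertices, with the sites removed. Impose one of the constraints (4), with rational $\varepsilon$ and a common rational threshold, and assume that the instance is feasible.*

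*For every fixed $\delta>0$, one can find a selection that satisfies the constraint on all of $\mathcal U$ and has at most $(1+\delta)K_{\rm opt}$ sensors. The number of bit operations is polynomial in $\Phi$ and the input length. The same holds for finitely many rational targets with individual rational thresholds.*

**Proof.** Finiteness of $\mathcal U$ was used only to test (C1)–(C4). For fixed $\delta$, each test involves a bounded number of atoms.

By (2) and (A.4), an atom is, on its domain, a matrix of rational functions of the two coordinates of $\theta$. Their degrees and bit lengths are polynomial. Their coefficients involve at most $r$ square roots of rational numbers, which we treat as additional variables. The bases and boxes of Appendix A can be computed by comparing squares, which are rational.

Each test is thus a first-order sentence over the reals with a bounded number of variables. Such sentences can be decided in time polynomial in the number, degree and bit length of their polynomials [21]. □

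### 5.2. Hardness of the exact problem

**Theorem 2.** *Problem $\mathbf P_1$ is NP-hard for model (3) with $\kappa=4$, identical sensors, determinant constraints with target-dependent thresholds, and spread polynomial in $M$.*

**Proof.** See Appendix C. □

A $(1+\delta)$-approximation with $\delta<1/M$ is optimal. Hence, unless P = NP, no algorithm attains the guarantee of Theorem 1 in time polynomial in $\Phi$, the input length and $1/\delta$.

## 6. Conclusions

For planar power-law models of polynomial spread, minimum sensor selection under exact Cramér–Rao constraints has a polynomial-time approximation scheme. Already for the range model of [1], it has no fully polynomial scheme unless P = NP. The logarithmic barrier for general FIMs therefore disappears in this geometric setting.

The exponent of the running time is large, so Algorithm 1 is not a practical replacement for greedy selection. The proof does not cover superpolynomial spread, unequal sensor costs, three-dimensional deployments or the refracted-ray underwater model of [1].

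## Appendix A. Proof of Lemma 1

We first separate the sensors that must be represented exactly from those whose rounding error can be repaid.

Let $\mathbf u_a\in\mathbb R^r$, $a\in\mathcal G$, be nonzero vectors with $|\mathcal G|\le M$. Write $\mathbf Q(\mathcal X)=\sum_{a\in\mathcal X}\mathbf u_a\mathbf u_a^T$. For a linearly independent set $\mathcal X\subseteq\mathcal G$, define

$$\operatorname{box}(\mathcal X)=\Big\{a\in\mathcal G:\ \mathbf u_a=\sum_{x\in\mathcal X}\lambda_x\mathbf u_x\text{ with all }|\lambda_x|\le1\Big\}.$$

A *basis* of a subset of $\mathcal G$ is a maximal independent subset of largest volume. The empty set has the empty basis. By Cramer's rule, every set lies in the box of its basis. By the Cauchy–Schwarz inequality,

$$\mathcal X'\subseteq\operatorname{box}(\mathcal X),\quad|\mathcal X'|\le r\quad\Longrightarrow\quad\mathbf Q(\mathcal X')\preceq r^2\mathbf Q(\mathcal X). \tag{A.1}$$

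To *peel* a set is to remove a basis repeatedly. The removed bases are its *layers*, and they may be empty.

Let $\mathcal A\subseteq\mathcal G$, and let $\mathcal X\subseteq\mathcal G$ be independent. The pair $(\mathcal A,\mathcal X)$ is an *$s$-split* for $\mathcal T\subseteq\mathcal G$ if there is $\mathcal N\subseteq\mathcal G\setminus\mathcal T$ with $|\mathcal N|\le(r+1)s$ such that:

1. $\mathcal A\subseteq\mathcal T\cup\mathcal N$;
2. every $\mathbf u_a$ with $a\notin\mathcal A$ is a combination of the vectors of $\mathcal X$ with coefficients of absolute value at most $r$;
3. $\mathbf Q(\mathcal N)\succeq s\,\mathbf Q(\mathcal X)/(2r^6)$.

**Lemma 4.** *Let $1\le s\le t\le 2M$. One can compute in polynomial time:*

- *(a) a list of at most $(M+1)^r$ pairs that contains an $s$-split for every $\mathcal T$;*
- *(b) a list of $(2t/s)^{O(1)}$ pairs that contains an $s$-split for every $\mathcal T$ with $|\mathcal T|\le t$.*

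**Proof.** (a) Peel $s$ layers from $\mathcal G\setminus\mathcal T$. Let $\mathcal N_0$ be their union and $\mathcal X$ the last layer. Then $\mathcal X$ lies in the box of every layer, and all unpeeled points of $\mathcal G\setminus\mathcal T$ lie in $\operatorname{box}(\mathcal X)$. By (A.1),

$$\mathcal G\setminus\operatorname{box}(\mathcal X)\subseteq\mathcal T\cup\mathcal N_0,\qquad\mathbf Q(\mathcal N_0)\succeq sr^{-2}\mathbf Q(\mathcal X). \tag{A.2}$$

So $(\mathcal G\setminus\operatorname{box}(\mathcal X),\mathcal X)$ is an $s$-split. List these pairs for all independent sets $\mathcal X$.

(b) Peel $(r+1)t+1$ layers from $\mathcal G$ itself. Let $\mathcal G'$ be their union, and let $\mathcal X_0$ be a basis of $\mathcal G\setminus\mathcal G'$.

Every box is cut out by at most $2r$ half-spaces. The sets $(\mathcal G'\cap\operatorname{box}(\mathcal X))\setminus\operatorname{box}(\mathcal X')$ therefore form a system of bounded VC dimension, and they can be listed in polynomial time.

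We use the $\epsilon$-net theorem [19]. In a system of bounded VC dimension, some $O(\epsilon^{-1}\log(2/\epsilon))$ points meet every set that contains more than an $\epsilon$-fraction of the ground set. Such points can be found deterministically in polynomial time [20]. Since $|\mathcal G'|=O(t)$, we obtain $\mathcal Z\subseteq\mathcal G'$ of size $(2t/s)^{O(1)}$ that meets every set of our system with more than $s$ points.

For each independent $\mathcal X'\subseteq\mathcal Z$, list the pair $(\mathcal A,\mathcal X'')$, where

$$\mathcal A=\mathcal G'\setminus\operatorname{box}(\mathcal X'),\qquad\mathcal X''\text{ is a basis of }\mathcal X'\cup\mathcal X_0.$$

Property 2 holds because $\mathcal G\setminus\mathcal A\subseteq\operatorname{box}(\mathcal X')\cup\operatorname{box}(\mathcal X_0)$.

Given $\mathcal T$ with $|\mathcal T|\le t$, take $\mathcal X$ and $\mathcal N_0$ from part (a). Let $\mathcal X'$ be a basis of $\mathcal Z\cap\operatorname{box}(\mathcal X)$. Then $\mathcal A\cap\operatorname{box}(\mathcal X)$ misses $\mathcal Z$, so it has at most $s$ points. By (A.2), the set $\mathcal N=\mathcal N_0\cup(\mathcal A\setminus\mathcal T)$ has at most $(r+1)s$ points, and property 1 holds.

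By (A.2), at most $(r+1)t$ points lie outside $\operatorname{box}(\mathcal X)$. Hence one of the layers forming $\mathcal G'$ lies inside it. The set $\mathcal X_0$ lies in the box of that layer, so $\mathbf Q(\mathcal X_0)\preceq r^4\mathbf Q(\mathcal X)$. Therefore

$$\mathbf Q(\mathcal X'')\preceq\mathbf Q(\mathcal X')+\mathbf Q(\mathcal X_0)\preceq2r^4\mathbf Q(\mathcal X).$$

Together with (A.2), this gives property 3. □

**Proof of Lemma 1.** Use the following notation in the two cases.

| | $\mathcal G$ | $\mathbf u_a$ | $x_a$ | $y$ | $w$ |
|---|---|---|---|---|---|
| Outgoing | $\mathcal M\cap c$ | $\mathbf v_a$ | $(a-z)/L$ | $L/(\theta-z)$ | $\lvert\theta-z\rvert^{-\kappa}$ |
| Incoming | $\mathcal M\setminus B(c)$ | $\lvert a-z\rvert^{-\kappa/2}\mathbf v_a$ | $L/(a-z)$ | $(\theta-z)/L$ | $1$ |

On the relevant domain we have $|x_a|,|y|\le3/4$, and the field of sensor $a$ is $w|1-x_ay|^{-\kappa}\mathbf u_a\mathbf u_a^T$.

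Let $b_p\ge0$ be the Taylor coefficients of $(1-\xi)^{-\kappa/2}$. Then

$$|1-\xi|^{-\kappa}=\sum_{p,q\ge0}b_pb_q\,\xi^p\bar\xi^q,\qquad\sum_{p,q\ge0}b_pb_q(3/4)^{p+q}=4^\kappa.$$

Take an $s$-split $(\mathcal A,\mathcal X)$ for $\mathcal T$, from list (b) in the outgoing case and from list (a) in the incoming case. Put $\mathcal T^+=\mathcal T\cup\mathcal N$. If $\mathcal X$ is empty, then $\mathcal A=\mathcal G=\mathcal T^+$, and we take $\boldsymbol\Lambda=\mathbf H(\mathcal A)$.

Otherwise let $\mathbf V$ have the vectors of $\mathcal X$ as columns. Write $\mathbf u_a=\mathbf V\boldsymbol\lambda_a$ for $a\notin\mathcal A$. Then

$$\mathbf H(\mathcal T^+)=\mathbf H(\mathcal A)+w\mathbf V\Big(\sum_{p,q}b_pb_qy^p\bar y^q\,\mathbf M_{pq}\Big)\mathbf V^T,\qquad\mathbf M_{pq}=\sum_{a\in\mathcal T^+\setminus\mathcal A}x_a^p\bar x_a^q\,\boldsymbol\lambda_a\boldsymbol\lambda_a^T. \tag{A.3}$$

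Fix positive rational constants $\beta\le2^{-\kappa}/(4r^6)$ and $\beta'\le\beta/(2r4^\kappa)$. Round the real and imaginary parts of each entry of $\mathbf M_{pq}$ toward zero, to multiples of $\beta's$. Call the result $\widetilde{\mathbf M}_{pq}$, and define

$$\boldsymbol\Lambda=\mathbf H(\mathcal A)+w\mathbf V\Big(\operatorname{Re}\sum_{p,q}b_pb_qy^p\bar y^q\,\widetilde{\mathbf M}_{pq}-\beta s\mathbf I\Big)\mathbf V^T. \tag{A.4}$$

Rounding changes each entry of the series by at most $2\beta's4^\kappa$. The change thus has operator norm at most $\beta s$. Since $\mathbf V\mathbf V^T=\mathbf Q(\mathcal X)$, we get

$$\mathbf H(\mathcal T^+)-2\beta sw\,\mathbf Q(\mathcal X)\preceq\boldsymbol\Lambda\preceq\mathbf H(\mathcal T^+).$$

The added sensors repay this loss. Indeed, $|1-x_ay|\le2$ and property 3 give

$$\mathbf H(\mathcal N)\succeq2^{-\kappa}w\,\mathbf Q(\mathcal N)\succeq2\beta sw\,\mathbf Q(\mathcal X).$$

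Since $\mathcal N$ is disjoint from $\mathcal T$, this proves (7).

It remains to count the fields (A.4). In both cases $\sum_{a\in\mathcal T^+}|x_a|^3\le(r+2)t$. For $p+q\ge3$, the entries of $\mathbf M_{pq}$ are therefore $O(t(3/4)^{p+q})$. Only $O(\log^2(2t/s))$ of these matrices can survive the rounding, and each has $(2t/s)^{O(1)}$ possible rounded values.

The six matrices with $p+q\le2$ have entries $O(t)$ in the outgoing case and $O(M)$ in the incoming case. Enumerating the listed splits and all rounded values gives families of the stated sizes. □

## Appendix B. Proof of Lemma 3

The argument is a standard count of scales, of the kind used for well-separated pairs [22]. All distances are in the maximum norm.

Put $\mathcal X_i=\mathcal S^*$ for $i\le0$. For $i>0$, let $\mathcal X_i$ be a maximal subset of $\mathcal X_{i-1}$ with pairwise distances at least $2^i$. Every point of $\mathcal S^*$ is at distance less than $2^{i+1}$ from $\mathcal X_i$.

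Let $\mathcal Z_i$ consist of the points of $\mathcal X_{i-4}$ that have a *partner*, meaning another point of $\mathcal X_{i-4}$ at distance less than $2^{i+j+4}$.

Suppose that $a$ and $a'$ witness a $j$-crowded cell of level $i$. They have representatives in $\mathcal X_{i-4}$ at distance less than $2^{i-3}$. These representatives are distinct and are partners. So the cell is within $2^{i-3}$ of a point of $\mathcal Z_i$. Each such point accounts for at most four cells.

The partner of a point of $\mathcal Z_i\cap\mathcal X_{i+j+5}$ lies outside $\mathcal X_{i+j+5}$, and no two such points share a partner. Hence

$$|\mathcal Z_i|\le2\big(|\mathcal X_{i-4}|-|\mathcal X_{i+j+5}|\big).$$

Summing over $i\ge0$ bounds the number of $j$-crowded cells by $8(j+9)n$. □

## Appendix C. Proof of Theorem 2

Vertex cover is NP-hard on planar graphs of maximum degree three [23]. Such a graph has a planar drawing along the lines of a grid of polynomial size, computable in polynomial time [24]. We subdivide this drawing as in reductions for unit disk graphs [25], and then control the long-range terms.

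**Construction.** Scale the drawing so that each grid segment has length $2\ell$, for a large, polynomially bounded integer $\ell$. Divide every segment used by the drawing into $\ell$ equal steps. On one segment of each edge, use $\ell+1$ steps if needed, so that every edge becomes a path with an odd number of steps. The subdivision increases the vertex cover number by exactly half the number of new nodes.

Place a site at every node and a target at the midpoint of every step. For each target $\theta$, add two *auxiliary* sites $\theta+(\xi,0)$ and $\theta+(0,\xi)$, where $\xi$ is a small rational constant. Take all $\sigma_a=1$ and $\varepsilon=0$. The spread is polynomial.

**The trace detects covered steps.** For a set $\mathcal C$ of nodes, put

$$g(\theta)=\operatorname{tr}\mathbf F(\mathcal C,\theta)=\sum_{a\in\mathcal C}|\theta-a|^{-2}.$$

If $\mathcal C$ contains an endpoint of the step at $\theta$, then $g(\theta)\ge1$. We show that otherwise $g(\theta)\le0.96$.

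Let $o$ be a grid point nearest to $\theta$. If the drawing uses $P$ segments, the nodes on segments not incident to $o$ contribute $O(P/\ell)$. At most three segments are incident to $o$. Up to factors $1+O(1/\ell)$, their contributions are as follows.

- Along the line of the step, each direction contributes at most $\sum_{j\ge1}(2j+1)^{-2}<0.234$.
- If $o$ is an endpoint of the step, a perpendicular segment contributes at most $\sum_{j\ge1}(1+4j^2)^{-1}<0.357$.
- Otherwise a perpendicular segment contributes at most $\sum_{j\ge1}(9+4j^2)^{-1}<0.207$.

If $o$ is an endpoint, the total is at most $0.234+2(0.357)=0.948$. Otherwise it is at most $2(0.234)+2(0.207)=0.882$. For large $\ell$ we obtain $g(\theta)\le0.96$.

**Thresholds.** The same convergent sums show that all sites other than the two auxiliary sites of $\theta$ contribute $O(1)$ at $\theta$. The FIM of all auxiliary sites is therefore $\mathbf F_0(\theta)=\xi^{-2}\mathbf I+O(1)$. Require

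$$\det\mathbf F(\mathcal S,\theta)\ge\det\mathbf F_0(\theta)+0.98\,\xi^{-2}.$$

The right side is at least $\xi^{-4}$. If an auxiliary site of $\theta$ is missing, the left side is $O(\xi^{-2})$. For small $\xi$, all auxiliary sites are therefore forced.

If they are selected together with a set $\mathcal C$ of nodes, then

$$\det\mathbf F(\mathcal S,\theta)=\det\mathbf F_0(\theta)+\xi^{-2}g(\theta)+O(1).$$

For small $\xi$, all constraints hold exactly when $\mathcal C$ is a vertex cover. Thus $K_{\rm opt}$ equals twice the number of steps plus the vertex cover number of the subdivided graph. □
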